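\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\aname}{\texttt{DoCoM}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}_T}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bw}{\bar{\omega}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\avgtheta}{\bar{\theta}}
\newcommand{\InitG}{\overline{G}_0}
\newcommand{\ConstS}{\mathbb{C}_\sigma}
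\newcommand{\ConstG}{\mathbb{C}_{\bar g}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{\|#1\|_T}
\allowdisplaybreaks

\title{\aname{} Revisited: A Short Proof of Near-Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Yau and Wai for \aname, a decentralized algorithm that combines compressed gossip, gradient tracking and momentum-based variance reduction. We replace their potential function by the mean square norm of whole trajectories. A single estimate for compressed gossip then applies to both the iterates and the gradient trackers, and the analysis closes with one scalar inequality. The original theorem follows on its entire step size range and with its stated constants. The argument also allows a consensus step size that does not depend on the spectral gap $\rho$. It yields $\EE[\norm{\nabla f(\theta)}^2]=\BO((nT)^{-2/3}+(\delta\rho T)^{-1})$ for $n$ agents, compression parameter $\delta$ and $T=\Omega(n^2/(\delta\rho)^3)$ iterations.
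\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ agents minimize the average of their local objectives by exchanging messages over a graph. Three devices are commonly used to make this efficient. Compression shortens the messages, gradient tracking corrects for differences between the local data, and variance reduction saves samples. The \aname{} algorithm of \citet{yau} uses all three. Its main guarantee \citep[Theorem~3.1]{yau} implies that $\BO(\epsilon^{-3})$ samples suffice to reach $\EE[\norm{\nabla f(\theta)}^2]\le\epsilon^2$ on mean square smooth problems. This order in $\epsilon$ is optimal \citep{arjevani}.

This paper is concerned with the \emph{proof} of that guarantee. The original argument takes nine lemmas. It derives coupled one-step recursions for six errors and merges them into a potential function, whose weights must satisfy five nonlinear inequalities. We know of no other proof of the theorem, and the analyses of the nearest algorithms follow the same plan; see Table~\ref{tab:compare}. This raises the question:
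\begin{center}
\emph{Can the full guarantee for \aname{} be obtained without solving a system of coupled recursions?}
\end{center}
We show that it can, by measuring each sequence in one norm that averages over time, agents and randomness. Our contributions are as follows.
\begin{itemize}
\item We bound the increments and the consensus error of compressed gossip by the norm of its input (Lemma~\ref{lem:gossip}). The input is arbitrary, so the lemma covers both gossip steps of \aname. It replaces four of the six recursions, and compression errors appear nowhere else.
\item We observe that the gradient estimation errors of different agents are uncorrelated. The remaining two recursions, for the local and the averaged error, thus reduce to one (Lemma~\ref{lem:momentum}).
\item Together with the usual descent inequality, these lemmas give Theorem~\ref{th:main} in a few lines. It has weaker step size conditions and a smaller bound than the original theorem, which we recover as Corollary~\ref{cor:original}.
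\end{itemize}
All three lemmas are proved in full, and no earlier convergence result is invoked.

\begin{table}[t]
\centering
\caption{\textbf{Analyses of compressed gradient tracking for smooth non-convex problems.} The last two columns give the order of the step sizes covered when $\bw=\Theta(1)$. The constants $L,\rho,\bw,\delta$ are defined in Section~\ref{sec:setup}.}\label{tab:compare}
\vspace{.2cm}
\begin{tabular}{llll}
\hline
\bfseries Analysis & \bfseries Method of proof & $\gamma$ & $L\eta$\\
\hline
\texttt{BEER} \citep{zhao} & potential with four error terms & $\BO(\delta\rho)$ & $\BO(\delta\rho^3)$\\
\aname{} \citep{yau} & potential with six error terms & $\BO(\delta\rho)$ & $\BO(\delta\rho^3)$\\
\texttt{MoTEF} \citep{islamov} & potential with six error terms & $\BO(\delta\rho)$ & $\BO(\delta\rho^3)$\\
\aname{} (Theorem~\ref{th:main}) & one gossip estimate, used twice & $\BO(\delta)$ & $\BO(\delta\rho)$\\
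\hline
\end{tabular}
\end{table}

\paragraph{Related Works}
Besides \citet{yau}, the closest analyses are those of \citet{zhao} and \citet{islamov}. The latter select the weights of their potential by symbolic computation, and also prove an $\BO(\epsilon^{-3})$ bound for a variance reduced variant of their method. Recently, \citet{cedef} obtained a better dependence on $\rho$ than these works with a compressed exact diffusion method.

Our proof draws on several known ideas. \citet{koloskova} introduced the compressed gossip scheme and analyzed it separately from the optimization step. \citet[Theorem~1]{zhang} showed that, for the pure consensus problem, this scheme tolerates a step size independent of $\rho$. Lemma~\ref{lem:gossip} is a counterpart of their result for gossip driven by an input. Its recursion for the compression error is the usual one in error feedback \citep{richtarik,zhao}, and diagonalizing the mixing matrix is also standard; see, e.g., \citet{suda}.

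Bounding norms of whole sequences around a loop is the small gain method, which \citet{nedic} applied to gradient tracking for strongly convex problems. For non-convex problems without compression, \citet{xin} worked with errors summed over time. Lemma~\ref{lem:descent} is their descent inequality, also used by \citet{yau}. The variance recursion behind Lemma~\ref{lem:momentum} goes back to \citet{cutkosky} and \citet{trandinh}.

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean or spectral norm and $\norm{\cdot}_F$ for the Frobenius norm. A matrix $X\in\RR^{n\times d}$ has rows $x_i^\top$, average $\bar x=n^{-1}\sum_i x_i$ and consensus error $X_o=X-\one\bar x^\top$. For a sequence $(X^t)$ we put $\Delta X^t=X^{t+1}-X^t$.

\section{Problem Setup \& Background}\label{sec:setup}
The agents seek a stationary point of
\[
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\EE_{\zeta\sim\mu_i}[f_i(\theta;\zeta)],\qquad\theta\in\RR^d,
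\]
where each $f_i$ is differentiable and $f^\star=\inf f>-\infty$. We work under the four assumptions of \citet{yau}.

\begin{assumption}\label{ass:lips}
For some $L>0$ and all $i,\theta,\theta'$, we have $\EE_{\zeta\sim\mu_i}\norm{\nabla f_i(\theta;\zeta)-\nabla f_i(\theta';\zeta)}^2\le L^2\norm{\theta-\theta'}^2$.
\end{assumption}

\begin{assumption}\label{ass:mix}
The mixing matrix $\W\in\RR_+^{n\times n}$ is symmetric, is supported on the communication graph (with self-loops), and satisfies $\W\one=\one$. For some $\rho\in(0,1]$ and $\bw\in(0,2]$, we have $\norm{\W-\one\one^\top/n}\le1-\rho$ and $\norm{\W-\I}\le\bw$.
\end{assumption}

\begin{assumption}\label{ass:stoc}
For some $\sigma\ge0$ and all $i,\theta$, we have $\EE_{\zeta\sim\mu_i}[\nabla f_i(\theta;\zeta)]=\nabla f_i(\theta)$ and $\EE_{\zeta\sim\mu_i}\norm{\nabla f_i(\theta;\zeta)-\nabla f_i(\theta)}^2\le\sigma^2$.
\end{assumption}

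\begin{assumption}\label{ass:compress}
For some $\delta\in(0,1]$, the possibly random compressor $\Q$ satisfies $\EE\norm{x-\Q(x)}^2\le(1-\delta)\norm{x}^2$ for all $x\in\RR^d$.
\end{assumption}

By Jensen's inequality, each $\nabla f_i$ is $L$-Lipschitz. As usual, samples are drawn independently of each other and of the past. Each call to $\Q$ uses fresh randomness, so Assumption~\ref{ass:compress} holds conditionally on the past. On matrices, $\Q$ acts row by row.

\paragraph{Compressed Gossip}
Fix a consensus step size $\gamma\in(0,1]$. The scheme of \citet{koloskova}, driven by an \emph{input} sequence $(U^t)$, is
\begin{equation}\label{eq:gossip}
\widehat X^{t+1}=\widehat X^t+\Q(X^t+U^t-\widehat X^t),\qquad
X^{t+1}=X^t+U^t+\gamma(\W-\I)\widehat X^{t+1}.
\end{equation}
Here $\widehat X^t$ holds the copies known to the neighbors, and only the output of $\Q$ is transmitted. The input $U^t$ may depend on everything that precedes this call to $\Q$.

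\section{The \aname{} Algorithm}
Fix $\eta>0$, $\beta\in(0,1]$, an integer $b_0\ge1$ and a point $\avgtheta^0\in\RR^d$. The algorithm keeps iterates $\Theta^t$, gradient estimates $V^t$ and gradient trackers $G^t$, all in $\RR^{n\times d}$. Initially, $v_i^0$ is the mean of $b_0$ stochastic gradients of $f_i$ at $\avgtheta^0$, and
\[
\Theta^0=\widehat\Theta^0=\one(\avgtheta^0)^\top,\qquad G^0=V^0,\qquad\widehat G^0=0.
\]
Iteration $t$ of \citet[Algorithm~1]{yau} consists of three steps.
\begin{enumerate}
\item Update $(\Theta^t,\widehat\Theta^t)$ by \eqref{eq:gossip} with input $-\eta G^t$.
\item At each agent $i$, draw $\zeta_i^{t+1}\sim\mu_i$ and set
\begin{equation}\label{eq:storm}
v_i^{t+1}=\nabla f_i(\theta_i^{t+1};\zeta_i^{t+1})+(1-\beta)\big(v_i^t-\nabla f_i(\theta_i^t;\zeta_i^{t+1})\big).
\end{equation}
\item Update $(G^t,\widehat G^t)$ by \eqref{eq:gossip} with input $\Delta V^t$.
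\end{enumerate}
Since $\one^\top(\W-\I)=0$ and $G^0=V^0$, the averages obey
\begin{equation}\label{eq:avg}
\avgtheta^{t+1}=\avgtheta^t-\eta\bar g^t,\qquad\bar g^t=\bar v^t.
\end{equation}

\subsection{Main Results}
Put $p=\rho\gamma$, $F_0=f(\avgtheta^0)-f^\star$ and $\InitG=n^{-1}\EE\norm{G^0}_F^2$. The quantity to be bounded is
\[
\M=\frac1T\sum_{t=0}^{T-1}\EE\Big[\frac12\norm{\nabla f(\avgtheta^t)}^2+\frac{L^2}{n}\sum_{i=1}^n\norm{\theta_i^t-\avgtheta^t}^2\Big].
\]

\begin{tcolorbox}
\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:lips}--\ref{ass:compress} hold, and let
\begin{equation}\label{eq:steps}
\gamma\le\frac{\delta}{10\bw},\qquad\kappa:=L^2\eta^2\Big(\frac1{p^2}+\frac1{n\beta}\Big)\le\frac1{900}.
\end{equation}
Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\M\le\frac{F_0}{\eta T}+\frac{2\beta\sigma^2}{n}+\frac{\sigma^2}{b_0\beta Tn}+192\,\kappa\Big(\frac{9\beta^2\sigma^2}{p^2}+\frac{\InitG}{pT}\Big).
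\end{equation}
\end{theorem}
\end{tcolorbox}

Section~\ref{sec:pf} contains the proof. We first record three consequences.

\paragraph{The Original Theorem}
\citet{yau} use the constants $\bb=\min\{\rho\gamma/8,\,\delta\gamma/8,\,\beta\}$ and
\begin{align*}
\gamma_\infty&=\min\Big\{\frac1{4\rho},\ \frac{\rho n}{64\bw^2},\ \frac{\delta}{10\bw},\ \frac{\delta\rho\sqrt{1-\delta/(8\bw^2)}}{259\bw^2}\Big\},\\
\eta_\infty&=\frac\gamma L\min\Big\{\sqrt{\frac{1-\beta}{\beta n}}\,\frac{\sqrt{\gamma\rho^3}}{45},\ \frac{\rho^2}{240\bw}\Big\},\\
\ConstS&=4+\frac{672L^2n\eta^2}{\rho^3\gamma^3}+\frac{6L^2n\rho^4\delta\eta^2}{25\bw^2\gamma}+\frac{4L^2n\eta^2}{\bw^2\gamma^2},\\
\ConstG&=8(1-\beta)^2L^2(1-\rho\gamma)^2+\frac{L^2n}{\rho\gamma}\Big(96+\frac{141\rho^2}{400\bw^2}\Big).
\end{align*}

\begin{tcolorbox}
\begin{corollary}[{\citealp[Theorem~3.1]{yau}}]\label{cor:original}
Let Assumptions~\ref{ass:lips}--\ref{ass:compress} hold. Let $\beta,\gamma\in(0,1)$, $\gamma\le\gamma_\infty$ and $\eta\le\min\{\eta_\infty,(\bb n/(8\ConstG))^{1/2}\}$. Then for every $T\ge1$,
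\begin{equation}\label{eq:original}
\M\le\frac{F_0}{\eta T}+\ConstS\frac{2\beta^2\sigma^2}{\bb n}+\frac{4\sigma^2}{b_0\bb Tn}+\frac{\eta^2}{\bb T}\,\frac{236L^2\InitG}{\rho^2\gamma^2(1-\gamma)}.
\end{equation}
\end{corollary}
\end{tcolorbox}

\paragraph{Near-optimal Sample Complexity}
Take $\gamma=\delta/20$, which is admissible because $\bw\le2$. For $T\ge n^2/p^3$, choose
\[
\eta=\frac{n^{2/3}}{45LT^{1/3}},\qquad\beta=\frac{n^{1/3}}{T^{2/3}},\qquad b_0=\Big\lceil\frac{T^{1/3}}{n^{2/3}}\Big\rceil .
\]
Then $n\beta\le p^2$ and $L^2\eta^2=n\beta/2025$. Hence $\kappa\le2/2025$ and $\beta^2/p^2\le\beta/n=(nT)^{-2/3}$, and \eqref{eq:main} gives
\[
\M\le\frac{45LF_0+5\sigma^2}{(nT)^{2/3}}+\frac{4\InitG}{\delta\rho T}.
\]
If $\mathsf T$ is drawn independently and uniformly from $\{0,\dots,T-1\}$, smoothness gives $n^{-1}\sum_i\EE\norm{\nabla f(\theta_i^{\mathsf T})}^2\le4\M$. The sample complexity per agent is therefore $\BO(n^{-1}\epsilon^{-3})$ for small $\epsilon$.

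Up to constants, this choice of $\eta,\beta,b_0$ is the one in \citet{xin} and \citet{yau}. It makes $L^2\eta^2$ a fixed multiple of $n\beta$. Condition \eqref{eq:steps} permits this, whereas the hypotheses of Corollary~\ref{cor:original} force $L^2\eta^2\le p\beta/768$.

\paragraph{Impacts of Network Topology and Compressor}
When $\sigma=0$, take $\gamma=\delta/20$, $\beta=1$ and $\eta=p/(45L)$. Again $\kappa\le2/2025$, so $\M\le(900LF_0+4\InitG)/(\delta\rho T)$ for all $T\ge1$. For comparison, the exact gradient rates scale as $1/(\delta\rho^3T)$ in \citet{zhao} and \citet{islamov}, and as $1/(\delta\rho^2T)$ in \citet{cedef}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:pf}
Fix $T$. For a sequence of random matrices $X^t\in\RR^{n\times d}$, or of random vectors $x^t\in\RR^d$, define
\[
\tn{X}^2=\frac1{nT}\sum_{t=0}^{T-1}\EE\norm{X^t}_F^2,\qquad\tn{x}^2=\frac1T\sum_{t=0}^{T-1}\EE\norm{x^t}^2 .
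\]
These are mean square norms, so the triangle inequality holds, and $\tn{X}^2=\tn{\bar x}^2+\tn{X_o}^2$. By the assumptions and induction on $t$, every variable of \aname{} is square integrable. All norms below are thus finite.

Let $Z^t$ be the matrix of estimation errors $z_i^t=v_i^t-\nabla f_i(\theta_i^t)$. We start from the standard descent inequality.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{ass:lips}--\ref{ass:compress}, if $\eta\le1/(2L)$, then
\[
\M\le\frac{F_0}{\eta T}-\frac14\tn{\bar g}^2+\tn{\bar z}^2+2L^2\tn{\Theta_o}^2 .
\]
\end{lemma}

The next lemma is the main estimate. It concerns \eqref{eq:gossip} alone and does not involve the objective.

\begin{lemma}\label{lem:gossip}
Under Assumptions~\ref{ass:mix} and~\ref{ass:compress}, let $\gamma\le\delta/(10\bw)$. Run \eqref{eq:gossip} with square integrable inputs and initial values, and define $r\ge0$ by $nTr^2=\max\{\EE\norm{X_o^0}_F^2,\ \EE\norm{X^0-\widehat X^0}_F^2\}$. Then
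\[
\tn{\Delta X}\le2\tn{U}+r,\qquad\tn{X_o}\le\frac2p\tn{U}+\frac{2r}{\sqrt p}.
\]
\end{lemma}

The last lemma controls the gradient estimates by the increments of the iterates.

\begin{lemma}\label{lem:momentum}
Under Assumptions~\ref{ass:lips}--\ref{ass:compress},
\[
\tn{\bar z}^2\le\frac{2\beta\sigma^2}{n}+\frac{\sigma^2}{b_0\beta Tn}+\frac{2L^2}{n\beta}\tn{\Delta\Theta}^2,\qquad
\tn{\Delta V}\le3L\tn{\Delta\Theta}+3\beta\sigma .
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:proofs}, independently of one another.

\paragraph{Closing the Loop}
We follow the cycle $G\to\Delta\Theta\to\Delta V\to G$. Lemma~\ref{lem:gossip}, applied to $\Theta$ with input $-\eta G$ and $r=0$, gives
\begin{equation}\label{eq:theta}
\tn{\Delta\Theta}\le2\eta\tn{G},\qquad\tn{\Theta_o}\le\frac{2\eta}{p}\tn{G}.
\end{equation}
By Lemma~\ref{lem:momentum}, it follows that $\tn{\Delta V}\le6L\eta\tn{G}+3\beta\sigma$. Now apply Lemma~\ref{lem:gossip} to $G$, with input $\Delta V$ and $r^2=\InitG/T$. Since \eqref{eq:steps} implies $L\eta\le p/30$, we obtain
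\[
\tn{G_o}\le\frac25\tn{G}+\frac{6\beta\sigma}{p}+2\sqrt{\frac{\InitG}{pT}} .
\]
Put $R=9\beta^2\sigma^2/p^2+\InitG/(pT)$. By Cauchy--Schwarz, $\tn{G_o}^2\le\frac12\tn{G}^2+12R$. As $\tn{G}^2=\tn{\bar g}^2+\tn{G_o}^2$, this yields
\begin{equation}\label{eq:G}
\tn{G}^2\le2\tn{\bar g}^2+24R .
\end{equation}
Lemma~\ref{lem:descent} applies because $L\eta\le1/30$. Inserting the bound on $\tn{\bar z}^2$ and then \eqref{eq:theta}, we get
\[
\M\le\frac{F_0}{\eta T}+\frac{2\beta\sigma^2}{n}+\frac{\sigma^2}{b_0\beta Tn}+8\kappa\tn{G}^2-\frac14\tn{\bar g}^2 .
\]
By \eqref{eq:G} and $16\kappa\le1/4$, the last two terms sum to at most $192\kappa R$. This is \eqref{eq:main}. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:original}}
The condition $\gamma\le\gamma_\infty$ gives $\gamma\le\delta/(10\bw)$ and $p\le1/4$. Since $\ConstG\ge96L^2n/p$, the condition on $\eta$ gives $L^2\eta^2\le p\bb/768$. Using $\bb\le\min\{p/8,\beta\}$, we find
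\[
\kappa\le L^2\eta^2\Big(\frac1{8p\bb}+\frac1{4p\bb}\Big)=\frac{3L^2\eta^2}{8p\bb}\le\frac1{2048}.
\]
So Theorem~\ref{th:main} applies. Substituting $\kappa\le3L^2\eta^2/(8p\bb)$ into \eqref{eq:main} and using $\bb\le\beta$ gives
\[
\M\le\frac{F_0}{\eta T}+\Big(1+\frac{324L^2n\eta^2}{p^3}\Big)\frac{2\beta^2\sigma^2}{\bb n}+\frac{\sigma^2}{b_0\bb Tn}+\frac{\eta^2}{\bb T}\,\frac{72L^2\InitG}{p^2}.
\]
Each term is at most the corresponding term of \eqref{eq:original}. \hfill$\square$

\section{Conclusions}
The convergence theorem for \aname{} follows from a descent inequality, one variance recursion and one gossip estimate applied twice. The same proof enlarges the admissible step sizes. We have not revisited the further results of \citet{yau} on the Polyak--\L{}ojasiewicz condition and on the $\BO(T^{-1/2})$ rate without momentum. Since Lemma~\ref{lem:gossip} accepts any input, it may also shorten the analysis of other methods built on compressed gossip.

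\appendix
\section{Missing Proofs from Section~\ref{sec:pf}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:descent}}
Smoothness, \eqref{eq:avg} and $L\eta\le1/2$ give
\begin{align*}
f(\avgtheta^{t+1})-f(\avgtheta^t)&\le-\eta\langle\nabla f(\avgtheta^t),\bar g^t\rangle+\frac\eta4\norm{\bar g^t}^2\\
&=-\frac\eta2\norm{\nabla f(\avgtheta^t)}^2-\frac\eta4\norm{\bar g^t}^2+\frac\eta2\norm{\bar g^t-\nabla f(\avgtheta^t)}^2 .
\end{align*}
Since $\bar g^t-\nabla f(\avgtheta^t)=\bar z^t+n^{-1}\sum_i(\nabla f_i(\theta_i^t)-\nabla f_i(\avgtheta^t))$, the last term is at most $\eta\norm{\bar z^t}^2+\eta L^2\norm{\Theta_o^t}_F^2/n$. Sum over $t<T$, use $f(\avgtheta^T)\ge f^\star$, take expectations and divide by $\eta T$. Adding $L^2\tn{\Theta_o}^2$ to both sides proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:gossip}}
If $n=1$, then $X_o=0$ and $\Delta X=U$, so assume $n\ge2$. Put $\A=\gamma(\I-\W)$ and $\alpha=\delta/10$. The symmetric matrix $\A$ vanishes on $\one$, and its eigenvalues on $\one^\perp$ lie in $[p,\alpha]$. In particular, $p\le\alpha\le0.1$. In terms of the compression error $E^t=X^t+U^t-\widehat X^{t+1}$, the second equation of \eqref{eq:gossip} reads
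\[
\Delta X^t+\A X^t=(\I-\A)U^t+\A E^t .
\]

\paragraph{Mixing}
Expand the columns of these matrices in an orthonormal eigenbasis of $\A$; this preserves Frobenius norms. A scalar coordinate with eigenvalue $a$ satisfies $(x_{t+1}-x_t)+ax_t=(1-a)u_t+ae_t$. Squaring both sides gives the identity
\[
(1-a)(x_{t+1}-x_t)^2+a^2x_t^2+a(x_{t+1}^2-x_t^2)=\big((1-a)u_t+ae_t\big)^2 .
\]
The third term telescopes, so
\begin{equation}\label{eq:energy}
(1-a)\sum_{t<T}(x_{t+1}-x_t)^2+a^2\sum_{t<T}x_t^2\le ax_0^2+\sum_{t<T}\big(|u_t|+a|e_t|\big)^2 .
\end{equation}
We use \eqref{eq:energy} twice. First, sum it over all coordinates. Second, divide it by $a^2$ and sum over the coordinates with $a>0$, which are those of $X_o$. Taking expectations, dividing by $nT$ and applying the triangle inequality, we get respectively
\begin{align}
\sqrt{1-\alpha}\,\tn{\Delta X}&\le\sqrt\alpha\,r+\tn{U}+\alpha\tn{E},\label{eq:inc}\\
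\tn{X_o}&\le r/\sqrt p+\tn{U}/p+\tn{E}.\label{eq:cons}
\end{align}

\paragraph{Compression}
Set $E^{-1}=X^0-\widehat X^0$, $C^0=U^0$, and $C^t=\Delta X^{t-1}+U^t-U^{t-1}$ for $t\ge1$. The matrix compressed at time $t$ is $E^{t-1}+C^t$, and $E^t$ is the error of that compression. Write $|Y|=(\EE\norm{Y}_F^2)^{1/2}$ for a random matrix $Y$, and let $q=\sqrt{1-\delta}$. Assumption~\ref{ass:compress} gives $|E^t|\le q|E^{t-1}|+q|C^t|$, and hence
\[
|E^t|\le q^{t+1}|E^{-1}|+\sum_{k=0}^tq^{k+1}|C^{t-k}| .
\]
Take the $\ell^2$ norm over $0\le t<T$, using the triangle inequality over $k$. Since $\sum_{t\ge0}q^{2t}=1/\delta$ and $\sum_{k\ge0}q^k\le2/\delta$,
\begin{equation}\label{eq:comp}
\tn{E}\le\frac r{\sqrt\delta}+\frac2\delta\tn{C}\le\frac r{\sqrt\delta}+\frac2\delta\big(\tn{\Delta X}+2\tn{U}\big).
\end{equation}

\paragraph{Combining the Bounds}
Let $m=\tn{U}+\sqrt\alpha\,r$. Since $\sqrt{1-\alpha}\ge0.9$ and $\sqrt{\alpha/\delta}\le0.4$, inequalities \eqref{eq:inc} and \eqref{eq:comp} imply
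\[
0.9\tn{\Delta X}\le m+\alpha\tn{E},\qquad\alpha\tn{E}\le0.4m+0.2\tn{\Delta X}.
\]
Therefore $\tn{\Delta X}\le2m\le2\tn{U}+r$, which is the first claim. It follows that $\tn{E}\le m/\alpha\le\tn{U}/p+r/\sqrt p$, and \eqref{eq:cons} gives the second claim. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:momentum}}
Write $N_i^t(\theta)=\nabla f_i(\theta;\zeta_i^{t+1})-\nabla f_i(\theta)$ for the sampling noise. Then \eqref{eq:storm} becomes
\[
z_i^{t+1}=(1-\beta)z_i^t+\xi_i^t,\qquad\xi_i^t=\big(N_i^t(\theta_i^{t+1})-N_i^t(\theta_i^t)\big)+\beta N_i^t(\theta_i^t).
\]
Condition on everything that precedes the samples $\zeta_1^{t+1},\dots,\zeta_n^{t+1}$. This fixes $Z^t$, $\Theta^t$ and $\Theta^{t+1}$. The vectors $\xi_1^t,\dots,\xi_n^t$ are then independent and centered. Centering does not increase a second moment, so by Assumptions~\ref{ass:lips} and~\ref{ass:stoc} the conditional second moment of $\xi_i^t$ is at most $2L^2\norm{\theta_i^{t+1}-\theta_i^t}^2+2\beta^2\sigma^2$. The cross terms vanish in expectation, and we obtain
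\[
\EE\langle z_i^{t+1},z_j^{t+1}\rangle=(1-\beta)^2\,\EE\langle z_i^t,z_j^t\rangle+
\begin{cases}\EE\norm{\xi_i^t}^2,&i=j,\\0,&i\ne j.\end{cases}
\]
The initial errors $z_i^0$ are independent and centered, with $\EE\norm{z_i^0}^2\le\sigma^2/b_0$. Thus $\EE\langle z_i^t,z_j^t\rangle=0$ for all $t$ and $i\ne j$, which gives $\tn{\bar z}^2=\tn{Z}^2/n$. Unrolling the recursion for $i=j$ and averaging over $i$ and $t<T$ gives
\begin{equation}\label{eq:Z}
\tn{Z}^2\le h\Big(\frac{\sigma^2}{b_0T}+2\beta^2\sigma^2+2L^2\tn{\Delta\Theta}^2\Big),\qquad h:=\sum_{t<T}(1-\beta)^{2t}\le\min\{T,1/\beta\}.
\end{equation}
The first claim follows from $h\le1/\beta$.

For the second claim, use $h\le T$ on the first term of \eqref{eq:Z} and $h\le1/\beta$ on the others. This gives $\beta^2\tn{Z}^2\le3\beta^2\sigma^2+2L^2\tn{\Delta\Theta}^2$, so $\beta\tn{Z}\le2\beta\sigma+2L\tn{\Delta\Theta}$. Finally, \eqref{eq:storm} can be written as
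\[
v_i^{t+1}-v_i^t=\big(\nabla f_i(\theta_i^{t+1};\zeta_i^{t+1})-\nabla f_i(\theta_i^t;\zeta_i^{t+1})\big)+\beta N_i^t(\theta_i^t)-\beta z_i^t .
\]
The triangle inequality yields $\tn{\Delta V}\le L\tn{\Delta\Theta}+\beta\sigma+\beta\tn{Z}\le3L\tn{\Delta\Theta}+3\beta\sigma$. \hfill$\square$

\end{document}
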